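# The Exact Limit of Causal Ideal Internal Dynamics Generators for Linear Time-Varying Equations

Claude

*Autonomous unpublished manuscript*

**Abstract.** The causal ideal internal dynamics (IID) problem asks for a bounded approximate solution of an unstable equation $\dot\eta=A(t)\eta+b(t)$, computed without preview. We determine when it is solvable for arbitrary measurable $A$ and $b$ with a known bound, assuming no exosystem, hyperbolicity or slow variation. Solvability means that one generator works for all data with a given limit set. The infimum $\delta^*$ of the achievable asymptotic residuals is given by a Fredholm alternative in which the adjoint equation is solved on finite trees. No causal generator does better. For each tolerance $\delta$, one explicit infinite-dimensional adaptive generator succeeds whenever $\delta>\delta^*$, and a finite truncation suffices for each such limit set. A second criterion decides whether $\delta^*$ is attained, and in particular whether the residual can tend to zero.

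**Keywords:** Nonminimum-phase systems, ideal internal dynamics, causality, time-varying systems, Fredholm alternative.

## I. Introduction

Output tracking for a nonminimum-phase plant needs a bounded solution of its unstable internal dynamics. This solution is the ideal internal dynamics (IID) [1], and once it is known, tracking reduces to stabilization. In general it depends on the future of the reference. Quan and Cai [2] asked what can be done when that future is unavailable. With a time-varying matrix, their problem reads as follows.

*Causal IID Problem: Let $\delta\ge0$, and let the bounded functions $A(t)\in\mathbb R^{n\times n}$ and $b(t)\in\mathbb R^n$ be revealed as time passes. Using at time $t$ only their values on $[0,t]$, produce a bounded function $\hat\eta$ with $\hat\eta(0)=0$ and*
$$\limsup_{t\to\infty}|\dot{\hat\eta}-A\hat\eta-b|\le\delta .$$

When the future is known, stable inversion applies [3]. There are versions with finite preview [4] and approximate versions for nonhyperbolic dynamics [5]. Causal constructions usually assume an exosystem, and either solve regulator equations [6], [7] or use a filter tuned to it [8]. The generator of [2] allows a singular constant $A$ and a known linear exosystem. Its use for slowly varying $A$ is supported there by simulation. In output regulation, stable filters with a nonlinear or adaptive readout serve as generic internal models [9], [10]. Zha and Zhang [11] recently used such a structure, with a dead zone, for uncertain time-varying plants with stable zero dynamics. For time-invariant plants and disturbances restricted only in amplitude, optimal peak performance is the subject of $\mathcal L_1$ control [12], [13]. Offline solvability of recurrent equations has been studied through the adjoint equation [14]. We know of no earlier necessary and sufficient condition for the causal problem with general data.

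In this paper we give one. A condition of this kind must concern a class of data, since a generator could store any single signal in advance. We use the class of all data with the same limit set, that is, the same steady-state behavior. For every such class we find the exact threshold $\delta^*$, give a model-free generator for every $\delta>\delta^*$, and decide the remaining case $\delta=\delta^*$. If the past determines the future on the limit set, the threshold equals the offline one. In that case a bound on an offline solution with vanishing residual is enough to generate such a solution causally. Throughout, the equation is linear, its coefficients are measured, and the results are asymptotic.

Several tools are borrowed. Duality and continuous policies for nonanticipative decisions go back to Rockafellar and Wets [15]. We also use the averaging of finite-horizon plans [16], polynomial approximation of fading-memory maps [17], and Yakubovich's method of recursive inequalities [18]. The sets in Theorem 3 are related to stable bridges [19] and to the steady-state locus [20]. The forecast in Theorem 4 is Lorenz's method of analogues [21].

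## II. Problem Formulation and Preliminary Results

### A. Problem Formulation

We let the residual enter through a constant matrix $B$:
$$\dot{\hat\eta}=A(t)\hat\eta+b(t)+Be,\qquad \hat\eta(0)=0. \tag{1}$$
The following assumptions hold throughout.

- The *data* $\zeta(t)=(A(t),b(t),w(t))$ are measurable and take values in a known compact convex set $Z$, contained in a ball of radius $R>0$ about the origin. The optional vector $w$ holds any other measurement, such as a finite preview of $(A,b)$.
- There are known matrices $F$ and $P>0$ with $(A-BF)^TP+P(A-BF)<0$ on $Z$.

The Causal IID Problem is the case $B=I$. The second assumption is then automatic, with $F$ a large multiple of $I$. It also holds for every constant stabilizable pair $(A,B)$.

A *causal generator* is any map from data to locally integrable inputs $e$ such that data which agree on $[0,t]$ give inputs which agree on $[0,t]$. It *achieves* $\delta$ if $\hat\eta$ is bounded and $\limsup_{t\to\infty}|e(t)|\le\delta$. Null sets of times are ignored, and $\mathcal B(\delta)$ denotes the closed Euclidean ball of radius $\delta$.

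Let $\mathcal Z$ be the set of measurable signals $z=(A_z,b_z,w_z)$ on $\mathbb R$ with $|z|\le R$. In the weak-* topology it is a compact metrizable space, on which the shifts $\sigma_tz=z(t+\cdot)$ form a continuous flow. Extend data by zero to negative times. The *limit set* $K$ of $\zeta$ consists of the limit points of $\sigma_t\zeta$ as $t\to\infty$. It is nonempty, compact and shift invariant, and its members take values in $Z$.

Let $\mathcal C(K)$ be the class of all data with limit set $K$. The objective is to decide, for each $K$ and $\delta$, whether one causal generator achieves $\delta$ on all of $\mathcal C(K)$.

### B. Preliminary Results

A *$\delta$-solution* along $z$ is a solution of $\dot x=A_zx+b_z+Be$ together with its input, where $|e|\le\delta$. By the Arzelà–Ascoli theorem and uniqueness, $x$ depends continuously on its initial value and weak-* continuously on $(z,e)$, uniformly on bounded intervals.

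We encode the past of a signal by a bank of stable filters:
$$v_z(t)=\big(v_z^k(t)\big)_{k\ge1}\in\ell^2,\qquad v_z^k(t)=\int_{-\infty}^t \mathrm e^{-k(t-s)}z(s)\,ds .$$
For the actual data we write $v(t)$. Put $V=\{v_z(0):z\in K\}$ and $K_p=\{z\in K:v_z(0)=p\}$. Three facts will be used.

**(F1)** The map $(t,z)\mapsto v_z(t)$ is continuous, since each component is and $|v_z^k|\le R/k$. By the Weierstrass theorem, $v_z(t)=v_{z'}(t)$ if and only if $z=z'$ on $(-\infty,t]$. Hence a continuous function of $z$ that depends only on this restriction is a continuous function of $v_z(t)$.

**(F2)** If $z=z'$ on $[0,t]$, then $\|v_z(t)-v_{z'}(t)\|\le \mathrm e^{-t}\|v_z(0)-v_{z'}(0)\|$.

**(F3)** Data belong to $\mathcal C(K)$ if and only if the set of limit points of $v(t)$ is $V$. Indeed, a compact invariant set is determined by its pasts: a signal that agrees with some member on each half-line $(-\infty,t]$ is a limit of members.

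A *tree* $\mathcal T$ with root $p\in V$ and height $T$ is given by finitely many signals $z_i\in K_p$ that are distinct on $[0,T]$. Take one copy of $[0,T]$, called a branch, for each $z_i$. Glue branches $i$ and $j$ along $[0,t]$ whenever $z_i=z_j$ on $(-\infty,t]$. The coefficients $A,b$ are then defined on $\mathcal T$. Integrals over $\mathcal T$ are taken with respect to length.

A *$\delta$-solution on $\mathcal T$* consists of $\delta$-solutions $(x_i,e_i)$ along the $z_i$ that agree wherever the branches are glued.

For an *adjoint solution* $\lambda$ on $\mathcal T$, choose solutions of $\dot\lambda_i=-A_{z_i}^T\lambda_i$. At each point of $\mathcal T$, let $\lambda$ be the sum of the $\lambda_i$ over the branches through that point. Thus $\lambda$ solves the adjoint equation on each edge and obeys Kirchhoff's rule where the tree splits. Put
$$|\lambda|_\partial=\Big|\sum_i\lambda_i(0)\Big|+\sum_i|\lambda_i(T)| .$$

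*Lemma 1.* A tree carries a $\delta$-solution with $|x|\le M$ at the root and at all leaves if and only if every adjoint solution satisfies
$$\int_{\mathcal T}\lambda^Tb\le\delta\int_{\mathcal T}|B^T\lambda|+M|\lambda|_\partial . \tag{2}$$

*Proof.* Integration by parts on each branch gives
$$\sum_i\lambda_i(T)^Tx_i(T)=\sum_i\lambda_i(0)^Tx(0)+\int_{\mathcal T}\lambda^T(b+Be).$$
The vectors $(x_i(T)-y_i)_i$ with $|x(0)|\le M$, $|y_i|\le M$ and $|e|\le\delta$ form a compact convex set. It contains zero if and only if every linear functional has a nonpositive minimum on it. For the functional $(\lambda_i(T))_i$, that minimum is the left side of (2) minus the right side. $\square$

The *causal threshold* of $K$ is
$$\delta^*(K)=\inf\{\delta\ge0:\ \text{for some }M,\ (2)\text{ holds for all trees and all adjoint solutions}\}. \tag{3}$$
It is finite, as the feedback $e=-Fx$ and Lemma 1 show.

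## III. A Universal Causal Ideal Internal Dynamics Generator

List all monomials in the entries of $v^1/R,v^2/R,\dots$, including the constant $1$. Let $\phi_j$ be $2^{-j}$ times the $j$th monomial. For $1\le m\le\infty$, with sums over $j\le m$ and zero initial states, the generator is (1) together with
$$\begin{aligned}
\dot v^k&=-kv^k+\zeta,\\
\dot x_0&=(A-BF)x_0+b, & \dot X_j&=(A-BF)X_j+B\phi_j,\\
W_j&=\phi_jI-FX_j, & r&=\textstyle\sum_jW_j\theta_j-Fx_0,\\
\dot\theta_j&=-W_j^T\,\mathrm{dz}(r), & e&=\textstyle\sum_j\phi_j\theta_j-F\hat\eta .
\end{aligned}\tag{4}$$
Here $\mathrm{dz}(r)$ is $r$ minus its projection onto $\mathcal B(\delta)$. For finite $m$, only finitely many filters are needed. For $m=\infty$, the equation for $\theta$ is globally Lipschitz in $\ell^2$, because $|W_j|=O(2^{-j})$.

The signal $r$ is the value that $e$ would have if the present $\theta$ had been used from the start. The update moves $\theta$ whenever $r$ violates the tolerance. The main difficulty is to show that a suitable constant $\theta$ exists for every tolerance above the threshold.

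*Theorem 1.* Let $\delta>\delta^*(K)$. There are a finite $m_0$ and a neighborhood $\mathcal U$ of $K$ in $\mathcal Z$ with the following property. For $m_0\le m\le\infty$, the generator (4) achieves $\delta$, with all its states bounded, for all data whose limit set lies in $\mathcal U$.

*Proof. See Appendix A.*

With $m=\infty$, the generator uses no knowledge of $K$. The next theorem shows that such knowledge cannot lower the threshold, even for discontinuous or time-varying generators.

*Theorem 2.* If a causal generator achieves $\delta$ on $\mathcal C(K)$, then $\delta\ge\delta^*(K)$.

*Proof. See Appendix B.*

*Remark 1.* Suppose a plant has internal dynamics $\dot\eta=A\eta+By$ and output $y=y_d+e$. This is (1) with $b=By_d$. So $\delta^*$ bounds from below the worst asymptotic tracking error, over $\mathcal C(K)$, of every causal controller that keeps $\eta$ bounded.

*Remark 2.* Sufficiently small persistent measurement noise leaves the limit set inside $\mathcal U$. Theorem 1 then applies to the measured data, provided they remain in $Z$.

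It remains to decide the case $\delta=\delta^*$. Call a compact set $E\subset V\times\mathbb R^n$ *$\delta$-viable* if

i) $E$ projects onto $V$;

ii) for each $(p,a)\in E$, every tree with root $p$ carries a $\delta$-solution with $x(0)=a$ and $(v_{z_i}(t),x_i(t))\in E$ along every branch.

*Theorem 3.* Let $\delta\ge0$. Some causal generator, which may depend on $K$, achieves $\delta$ on $\mathcal C(K)$ if and only if a $\delta$-viable set exists.

*Proof. See Appendix C.*

*Remark 3.* For $\delta=0$, condition ii) says that $E$ is forward invariant under $\dot x=A_zx+b_z$ for every continuation $z\in K$ of the past. This is a set-valued regulator equation, in which the past of the data replaces the state of the exosystem.

Call $K$ *predictable* if no two of its members have the same past. Data asymptotic to a Bohr almost periodic function have a predictable limit set, because such a function cannot vanish on a half-line without vanishing identically. By Montel's theorem, so do data asymptotic to a function that is bounded and holomorphic on a half-strip around the time axis. This covers bounded band-limited signals and analytic outputs of analytic exosystems evolving in compact sets, including chaotic ones.

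*Theorem 4.* Call a solution of the differential equation in (1) *offline* if its initial value and input are chosen with full knowledge of the data.

i) If the data have a predictable limit set $K$, then $\delta^*(K)$ is the infimum of $\limsup|e|$ over all bounded offline solutions.

ii) For each $M$ there is one causal generator that achieves $0$ for all data which have a predictable limit set and admit an offline solution $\eta$ with $e\to0$ and $\limsup|\eta|\le M$.

*Proof. See Appendix D.*

## IV. Evaluation of the Threshold

We first extend the eigenvalue condition of [2] to arbitrary bounded forcing.

*Theorem 5.* Let $A$ be constant, and let $P_u$ be its spectral projection for the open right half-plane. Then $\delta^*(K)=0$ if and only if both of the following hold.

i) $\int_0^\infty \mathrm e^{-At}P_u(b_z-b_{z'})\,dt=0$ whenever $z,z'\in K$ have the same past.

ii) $T^{-1}\int_0^T\mathrm e^{-\mathrm i\omega t}q^Hb_z\,dt\to0$ as $T\to\infty$, uniformly in $z\in K$, whenever $\omega\in\mathbb R$ and $q^HA=\mathrm i\omega q^H$.

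*Proof.* Let $\delta^*=0$. For i), use (2) on the tree of $z\ne z'$ with $\lambda_1=-\lambda_2=(\mathrm e^{-At}P_u)^Ty$, where $y\in\mathbb R^n$ is arbitrary. For ii), use one branch and $\lambda=T^{-1}\operatorname{Re}(c\,\mathrm e^{-\mathrm i\omega t}\bar q)$ with $|c|=1$. In both cases let $T\to\infty$ and then $\delta\to0$.

Conversely, we construct functions $x_z$ on $\mathbb R$, bounded uniformly in $z\in K$, whose residual $y_z=\dot x_z-Ax_z-b_z$ is as small as we wish. The value $x_z(t)$ will depend only on $z|_{(-\infty,t]}$. On the stable and unstable subspaces take the exact bounded solutions. The unstable one depends only on the past, by i) and shift invariance.

Consider a Jordan block $\mathrm i\omega I+J$ of size $k$, in complex coordinates. After multiplication by $\mathrm e^{-\mathrm i\omega t}$, its equation is $\dot\chi=J\chi+\beta$, where $\beta_k=\mathrm e^{-\mathrm i\omega t}q^Hb_z$ for a left eigenvector $q$. Let $\mathbf e_k$ be the last unit vector and choose $c$ so that $H=J-\mathbf e_kc^T$ is Hurwitz. For $\gamma>0$ put $S=\operatorname{diag}(\gamma^k,\dots,\gamma)$ and
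$$\psi(t)=\int_0^\infty \mathrm e^{\gamma Hs}S\beta(t-s)\,ds,\qquad \chi=S^{-1}\psi .$$
Then $\dot\chi=J\chi+\beta-\mathbf e_kc^T\psi$. The components $\beta_1,\dots,\beta_{k-1}$ contribute $O(\gamma)$ to $\psi$. By ii), $|\int_{t-s}^t\beta_k|\le\varepsilon s+C_\varepsilon$ for every $\varepsilon>0$. Integration by parts shows that $\beta_k$ contributes $O(\varepsilon+\gamma C_\varepsilon)$. Hence $\psi\to0$ uniformly as $\gamma\to0$. Assemble the blocks and take real parts to obtain $x_z$.

Finally, add to $x_z$ the bounded solution of $\dot d=(A-BF)d-y_z$. The sum solves (1) with the uniformly small input $-Fd$, and depends only on the past. It therefore defines a solution on every tree, and Lemma 1 gives $\delta^*=0$. $\square$

For a scalar unstable equation the threshold has a closed form.

*Theorem 6.* Let $n=1$, $B=1$ and $A(t)\ge a_0>0$. Put
$$g_z(t)=\int_t^\infty \mathrm e^{-\int_t^sA_z}ds,\qquad \eta_z(t)=-\int_t^\infty \mathrm e^{-\int_t^sA_z}\,b_z(s)\,ds .$$
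Then
$$\delta^*(K)=\sup_{p\in V}\ \sup_{z,z'\in K_p}\frac{|\eta_z(0)-\eta_{z'}(0)|}{g_z(0)+g_{z'}(0)} . \tag{5}$$

*Proof.* For the lower bound, use (2) on the tree of $z\ne z'$ with $\lambda_1(0)=-\lambda_2(0)=\pm1$, and let $T\to\infty$.

Now let $\delta$ be the right side of (5). At any point of a tree, consider the intervals $[\eta_z-\delta g_z,\eta_z+\delta g_z]$ of the branches through that point. They meet pairwise, by shift invariance, so their intersection is a nonempty interval. Along an edge, its endpoints solve $\dot x=Ax+b\pm\delta$, since solutions of one scalar equation keep their order. Every fixed convex combination of the endpoints is thus a $\delta$-solution. Where the tree splits, the interval can only grow. Working outward from the root gives a $\delta$-solution bounded by $(R+\delta)/a_0$, and Lemma 1 applies. $\square$

## V. Examples

In all examples $n=1$, $B=1$, and $w$ is absent. The sets $K$ in Examples 1 and 2 are limit sets. To see this, join a dense sequence of longer and longer pieces of the Lipschitz functions by ramps.

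*Example 1 (slow variation).* Let $b=1$, and let $K$ consist of all $\mu$-Lipschitz functions $A:\mathbb R\to[1,2]$. Then $\eta_z=-g_z$. If $A_z(0)=\alpha$, then $|\int_0^tA_z-\alpha t|\le\mu t^2/2$. Dominated convergence gives
$$|g_z(0)-1/\alpha|\le\mu\,(\alpha^{-3}+o(1))\qquad(\mu\to0),$$
uniformly in $z$. Both signs are attained asymptotically by $\alpha=1+\sqrt\mu$ and $A_z(t)=\alpha\pm\mu t$ on $[0,\mu^{-1/2}]$. By (5),
$$\delta^*=(1+o(1))\,\mu .$$
So slow variation alone forces a residual proportional to the drift rate, whatever the generator. In contrast, for almost periodic data such as those of [2, Example 2], Theorem 4 removes the residual whenever a bounded solution exists.

*Example 2 (a threshold that is not attained).* Let $A=0$, and let $K$ consist of the derivatives $b$ of all $1$-Lipschitz functions $\mathbb R\to[0,1]$. Theorem 5 gives $\delta^*=0$. Suppose $E$ is $0$-viable and $(0,a)\in E$. The signal $b=1_{[0,1]}$ belongs to $K$ and has zero past. Along it the state becomes $a+1$ while $v_z(t)\to0$, so $(0,a+1)\in E$. Repeating this contradicts compactness. Thus every positive tolerance is achievable on $\mathcal C(K)$, but zero is not.

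*Example 3 (the bound in Theorem 4 is needed).* Let $A=0$ and $|b|\le1$. Suppose one generator achieves $0$ whenever $b$ is asymptotic to a sinusoid of nonzero frequency or to zero. All such data satisfy the hypotheses of Theorem 4 ii) for some $M$.

At stage $k$, apply $b=k^{-1}\cos(t/k^2)$, whose primitive oscillates by $2k$. If this stage lasted forever we would have $e\to0$, so $|\hat\eta|>k-1$ at arbitrarily late times. Start stage $k+1$ at such a time, at least one unit later. The resulting $b$ tends to zero and $\hat\eta$ is unbounded, a contradiction.

## VI. Conclusions

For linear equations with bounded measured coefficients, the Causal IID Problem has been decided for every tolerance and every class $\mathcal C(K)$. The obstructions below the threshold are adjoint solutions on finite trees, and the adaptive generator (4) works for every tolerance above it. Bounds on the order $m_0$ and on the transient are not given here, and nonlinear internal dynamics are not treated.

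## VII. Appendix

### A. Proof of Theorem 1

We first pass from finite trees to continuous rules. A *strategy* on $[0,T]$ is an input of the form
$$Y(s,z)=c_j(v_z(jh)),\qquad jh\le s<(j+1)h,\quad 0\le j<N,$$
where $h=T/N$ and the maps $c_j:\ell^2\to\mathcal B(\delta)$ are continuous. It is causal and is defined for all $z\in\mathcal Z$.

*Lemma 2.* Let $p\in V$ and let $C\subset\mathbb R^n$ be compact. Let $g(z,x)$ be a continuous function of $z\in K_p$ and of a continuous path $x$ on $[0,T]$. Assume that $g$ is convex in $x$ and depends on $z$ only through $z|_{(-\infty,T]}$. Suppose every tree with root $p$ and height $T$ carries a $\delta$-solution with $x(0)\in C$ and $g(z_i,x_i)\le0$ for all $i$. Then for each $\varepsilon>0$ there are $a\in C$ and a strategy whose solution from $a$ satisfies $g(z,x)<\varepsilon$ for all $z\in K_p$.

*Proof. Step 1.* The choices of $a\in C$ and of inputs $(e_z)_{z\in K_p}$ bounded by $\delta$ form a compact space in the product of the weak-* topologies. Impose $g\le0$ for each $z$, and impose $e_z=e_{z'}$ on $[0,t]$ whenever $z=z'$ there. These conditions are closed, and any finite number of them can be met. Hence all can be met.

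*Step 2.* Put $c_0(z)=0$, and for $j\ge1$ let $c_j(z)$ be the mean of $e_z$ over $[(j-1)h,jh]$. It depends only on $v_z(jh)$. The primitives of $e_z$ and of the step input with values $c_j(z)$ differ by at most $3\delta h$. By Gronwall's inequality, the two solutions differ by $O(h)$, uniformly in $z$. All these paths lie in one compact set, so for small $h$ the step inputs give $g<\varepsilon$.

*Step 3.* It remains to make the $c_j$ continuous. Let $V_j=\{v_z(jh):z\in K_p\}$. By (F1), a point of $V_{j+1}$ determines its predecessor in $V_j$ continuously. Define the following sets backward in $j$, with all $c_i\in\mathcal B(\delta)$.

- $U_N$ consists of the tuples $(q,c_0,\dots,c_{N-1})$, $q\in V_N$, that give $g<\varepsilon$.
- $U_j'$ consists of the tuples $(q,c_0,\dots,c_j)$, $q\in V_j$, such that $(q',c_0,\dots,c_j)\in U_{j+1}$ for every successor $q'$ of $q$.
- $U_j$ is the projection of $U_j'$ that omits $c_j$.

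These sets are relatively open, because the complement of $U_j'$ is a continuous image of a compact set and projections are open. Their sections at fixed $q$ are convex. Backward induction with the inputs of Step 2 shows that $U_0=\{p\}$.

Suppose continuous $c_0,\dots,c_{j-1}$ place every $q\in V_j$ in $U_j$. The values $c_j$ allowed by $U_j'$ at $q$ form a nonempty convex set, and each of them remains allowed near $q$. A partition of unity gives a continuous choice of $c_j$, which places every point of $V_{j+1}$ in $U_{j+1}$. After $N$ steps, extend each $c_j$ to $\ell^2$ by Tietze's theorem and project onto $\mathcal B(\delta)$. $\square$

*Proof of Theorem 1. Step 1: plans on a fixed horizon.* Choose $\delta^*<\delta_1<\delta$, and choose $M$ so that (2) holds with $\delta_1$ for all trees. Fix $T>0$.

Apply Lemmas 1 and 2 with tolerance $\delta_1$, $C=\mathcal B(M)$, $g=|x(T)|-M$ and $\varepsilon=1$. For each $p\in V$ we get an initial value and a strategy with $|x(T)|<M+1$ on $K_p$. The signals in $K$ for which this inequality fails form a compact set. The complement of their pasts $v_z(0)$ is an open set $O_p\subset\ell^2$ containing $p$ and $\ell^2\setminus V$. Finitely many of the $O_p$ therefore cover $\ell^2$.

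Combine the corresponding solutions and inputs by a subordinate partition of unity, evaluated at $v_z(0)$. By linearity this gives, for every $z\in\mathcal Z$, a $\delta_1$-solution $X(s,z)$ on $[0,T]$ with input $Y(s,z)$. Both are bounded, continuous in $z$, and determined by $z|_{(-\infty,s]}$. For $z\in K$, both $|X(0,z)|$ and $|X(T,z)|$ are at most $M+1$.

*Step 2: averaging.* Define
$$\Pi(z)=\frac1T\int_0^TX(s,\sigma_{-s}z)\,ds,\qquad \Upsilon(z)=\frac1T\int_0^TY(s,\sigma_{-s}z)\,ds,$$
$$\Delta(z)=\frac{X(0,z)-X(T,\sigma_{-T}z)}T .$$
These are continuous functions of the past of $z$, and $|\Upsilon|\le\delta_1$. The open set $\mathcal U=\{|\Delta|<(2M+3)/T\}$ contains $K$. Since $\Pi(\sigma_t\zeta)=T^{-1}\int_{t-T}^tX(t-\tau,\sigma_\tau\zeta)\,d\tau$, along any data we have
$$\dot\Pi=A\Pi+b+B\Upsilon+\Delta . \tag{6}$$

*Step 3: a constant parameter.* Let $u=\Upsilon+F\Pi$. By (F1) and the Stone–Weierstrass theorem, there is a finite sum $u^*=\sum_{j\le m_0}\phi_j\theta_j^*$ with $|u^*-u|\le1/T$ on $\mathcal Z$. Put $\theta_j^*=0$ for $j>m_0$, and let $x^*=x_0+\sum X_j\theta_j^*$. By (4) and (6),
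$$\frac d{dt}(x^*-\Pi)=(A-BF)(x^*-\Pi)+B(u^*-u)-\Delta .$$
The value of $r$ at $\theta^*$ is
$$r^*=u^*-Fx^*=\Upsilon+(u^*-u)-F(x^*-\Pi).$$
If the limit set of the data lies in $\mathcal U$, it follows that $\limsup|r^*|\le\delta_1+c(M+1)/T$, where $c$ depends only on $Z,B,F$. Since $M$ does not depend on $T$, we can fix $T$ so that this bound is below $\delta$. Then $|r^*|\le\delta-\gamma$ for some $\gamma>0$ and all large $t$.

*Step 4: adaptation.* Let $m\ge m_0$. For large $t$,
$$\frac d{dt}\,\frac12\|\theta-\theta^*\|^2=-(r-r^*)^T\mathrm{dz}(r)\le-\gamma\,|\mathrm{dz}(r)| .$$
So $\mathrm{dz}(r)$ and $\dot\theta$ are integrable, and $\theta$ converges. The functions $x_0$ and $W_j$ are Lipschitz in time, and $|W_j|=O(2^{-j})$. Hence $r$ is uniformly continuous. Barbalat's lemma gives $\mathrm{dz}(r)\to0$, and so $\dot\theta\to0$.

Finally, $d=\hat\eta-x_0-\sum X_j\theta_j$ satisfies $\dot d=(A-BF)d-\sum X_j\dot\theta_j$, so $d\to0$. Thus all states are bounded, and $e=r-Fd$ satisfies $\limsup|e|\le\delta$. $\square$

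### B. Proof of Theorem 2

The bound on $\hat\eta$ and the settling time of a generator may depend on the data. We first make them uniform, by an argument of Banach–Mazur type.

A *position* is a record of data on some $[0,t_0]$ together with a radius $\nu>\operatorname{dist}(v(t_0),V)$. A continuation of the record is *admissible* if it lies in $\mathcal C(K)$ and $\operatorname{dist}(v(t),V)<\nu$ for all $t\ge t_0$.

Every position has an admissible continuation. Take $\zeta^\circ\in\mathcal C(K)$ and a late time $s$ at which $v_{\zeta^\circ}(s)$ is close to a point of $V$ nearest to $v(t_0)$. Append $\zeta^\circ(s+\cdot)$ to the record and use (F2).

A position *extends* another if its record is a longer initial piece of an admissible continuation of the other, and its radius is no larger. Its admissible continuations are then admissible for the other as well.

*Lemma 3.* Suppose a generator achieves $\delta$ on $\mathcal C(K)$. There are $M$ and positions $\pi_1,\pi_2,\dots$, each extending the previous one, with end times $t_j$ and radii $\nu_j\to0$, such that every admissible continuation of $\pi_j$ gives
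$$|\hat\eta(t)|\le M,\qquad |e(t)|\le\delta+1/j\qquad(t\ge t_j).$$

*Proof.* Fix a position and $\delta'>\delta$. We claim that, for some $M$, it has an extension all of whose admissible continuations give $|\hat\eta|\le M$ and $|e|\le\delta'$ after its end time.

Suppose not, and build successive extensions. At stage $k$, choose an admissible continuation along which, after the current end time, either $|\hat\eta|>k$ somewhere or $|e|>\delta'$ on a set of positive measure. Follow it for at least one time unit, until this event has occurred and $v$ has passed within $1/k$ of every point of $V$. Stop at a time when $\operatorname{dist}(v,V)$ is below half the current radius, and halve the radius.

By (F3), the union of these records lies in $\mathcal C(K)$. By causality, all the chosen events occur for it. So the generator does not achieve $\delta$, which proves the claim.

Apply the claim successively with $\delta'=\delta+1/j$, each time first passing to an extension with half the radius. The first value of $M$ remains valid for all later positions. $\square$

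*Proof of Theorem 2.* Fix $j$ and a tree with root $p$. Along an admissible continuation of $\pi_j$, choose $t\ge t_j$ with $\|v(t)-p\|<\nu_j$. For each branch, replace the data after $t$ by $z_i|_{[0,T]}$. By (F2),
$$\|v(t+s)-v_{z_i}(s)\|<\nu_j\qquad(0\le s\le T). \tag{7}$$
Each new record can therefore be completed to an admissible continuation of $\pi_j$. By causality, the responses of the generator on $[t,t+T]$ agree wherever the branches are glued. They form a $(\delta+1/j)$-solution on the tree, bounded by $M$. Lemma 1 gives $\delta^*\le\delta+1/j$ for every $j$. $\square$

### C. Proof of Theorem 3

We need a way to combine solutions that stay bounded only for a limited time. In the next lemma, the *level* of a solution serves as an estimate of its remaining lifetime.

*Lemma 4.* Suppose that a causal procedure starts, at each integer time $s\ge0$, a $\delta$-solution $(x_s,e_s)$ along the data. Suppose it also assigns integer levels $\ell_s(t)\ge2$ at the integer times $t\ge s$. Then there is a causal generator that achieves $\delta$ for all data for which the following hold.

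a) For some $M$, $|x_s(t)|\le M$ whenever $t=s$ or $\ell_s(t)\ge3$.

b) $\ell_t(t)\to\infty$.

c) For each $L$, all large $t$ and all $s\le t$, $\ \ell_s(t+1)\ge\min\{\ell_s(t)-1,L\}$.

*Proof.* Put $q_s=1/\ell_s\le1/2$. Define weights by $\alpha_0(0)=1$, by $\alpha_s(t)=0$ for $s\ge1$ and $t\le s$, and by
$$\Psi_t=\sum_{s\le t}\alpha_s(t)q_s(t),\qquad \alpha_s(t+1)=(1-2q_s(t))\alpha_s(t)+2\Psi_t1_{\{s=t\}}\quad(s\le t).$$
They are nonnegative and sum to one. Interpolate them linearly. This is causal, since $\alpha_s(t+1)$ is known at time $t$. The function $x=\sum\alpha_sx_s$ satisfies
$$\dot x=Ax+b+B\sum\alpha_se_s+y,\qquad y=\sum\dot\alpha_sx_s .$$
If $\alpha_s$ does not vanish identically on $[t,t+1]$, then $s\ge t-1$ or $\ell_s(t-1)\ge3$. By a) and Gronwall's inequality, $|x_s|\le C$ on this interval, with $C$ independent of $s$ and $t$. Hence $|x|\le C$ and $|y|\le4C\Psi_t$ there.

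Fix $L$. For large $t$, b) and c) give $q_t(t+1)\le1/L$ and $q_s(t+1)\le q_s(t)/(1-q_s(t))+1/L$. Using $(1-2q)/(1-q)\le1-q$ and Jensen's inequality, we get
$$\Psi_{t+1}\le\sum_s\alpha_s(t)q_s(t)(1-q_s(t))+\frac1L\le\Psi_t-\Psi_t^2+\frac1L .$$
The right side is increasing in $\Psi_t\in[0,1/2]$, so $(\limsup\Psi_t)^2\le1/L$. As $L$ is arbitrary, $y\to0$.

Use $e=\sum\alpha_se_s+F(x-\hat\eta)$ in (1). Then $d=x-\hat\eta$ satisfies $\dot d=(A-BF)d+y$ and tends to zero. So $\hat\eta$ is bounded and $\limsup|e|\le\delta$. $\square$

*Necessity in Theorem 3.* Take the positions of Lemma 3. Let $E_j$ be the closure of the set of pairs $(v(t),\hat\eta(t))$ with $t\ge t_j$, over all admissible continuations of $\pi_j$. These sets are compact and decreasing, and their projections contain $V$. Since $\nu_j\to0$, the set $E=\bigcap E_j$ lies in $V\times\mathcal B(M)$ and projects onto $V$.

Let $(p,a)\in E$ and take a tree with root $p$. For each $j$, choose an admissible continuation of $\pi_j$ and $t\ge t_j$ with $\|v(t)-p\|+|\hat\eta(t)-a|<\nu_j$. The construction in Appendix B gives a $(\delta+1/j)$-solution on the tree with root value $\hat\eta(t)$. By (7), its pairs $(v_{z_i}(s),x_i(s))$ lie within $\nu_j$ of $E_j$. Pass to a subsequence along which the inputs converge weak-*. The limit is a $\delta$-solution that starts at $a$ and stays in $E$.

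*Sufficiency in Theorem 3.* Let $E\subset V\times\mathcal B(M)$ be $\delta$-viable. Define
$$D(p,x)=\min_\mu\Big\{\Big|x-\int a\,d\mu(p',a)\Big|+\int\|p-p'\|\,d\mu(p',a)\Big\},$$
where $\mu$ ranges over the probability measures on $E$. The function $D$ is Lipschitz, is convex in $x$, and is at least $\operatorname{dist}(p,V)$ and at least $|x|-M$. Its zero set is obtained by replacing each fibre of $E$ by its convex hull. That set is compact, and is $\delta$-viable by linearity. So we may assume $E=\{D=0\}$.

*Claim.* For each $\rho>0$ there is $\rho'\in(0,\rho/2]$ with the following property. If $z\in\mathcal Z$ and $D(v_z(0),x(0))\le\rho'$, then a strategy can be chosen from $(v_z(0),x(0))$ such that
$$D(v_z(s),x(s))<\rho\quad\text{whenever } s\in[0,1]\text{ and }\operatorname{dist}(v_z(s),V)\le\rho' .$$

To prove this, fix $(p,a)\in E$. Apply Lemma 2 with $T=1$, $C=\{a\}$, $\varepsilon=\rho$ and $g=\max_sD(v_z(s),x(s))$. For some $\kappa>0$, the resulting strategy gives $D(v_z(s),x(s))<\rho$ for all $z\in\mathcal Z$, $x(0)$ and $s\in[0,1]$ with
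$$\|v_z(0)-p\|+|x(0)-a|<\kappa,\qquad \operatorname{dist}(v_z(s),V)<\kappa .$$
Otherwise compactness would give a violation with $v_z(0)=p$, $x(0)=a$ and $v_z(s)\in V$. Such a $z$ agrees up to time $s$ with a member of $K_p$, which contradicts the choice of the strategy.

Cover $E$ by finitely many of these open $\kappa$-balls. For small $\rho'$, they cover all pairs $(v_z(0),x)$ with $D\le\rho'$, again by compactness. Taking $\rho'$ below each of the finitely many $\kappa$ proves the claim.

Put $\rho_2=1$ and $\rho_{k+1}=\rho_k'$. At each integer time $s$, choose $(p,a)\in E$ with $p$ nearest to $v(s)$, and start $x_s$ at $a$. Then $D(v(s),a)=\operatorname{dist}(v(s),V)$. The initial level is the largest $k\in\{2,\dots,s+2\}$ for which this distance is at most $\rho_k$, or $2$ if there is none.

A solution that enters level $k\ge3$ has $D\le\rho_k$. It follows the strategy of the claim for $\rho=\rho_{k-1}$ until one time unit has passed or $\operatorname{dist}(v,V)$ reaches $\rho_k$, whichever comes first. It then enters level $k-1$, with $D\le\rho_{k-1}$. At level $2$ it uses zero input forever. Let $\ell_s(t)$ be the level after all transitions at time $t$.

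At levels $k\ge3$ we have $D\le1$, so a) holds with $M+1$. For data in $\mathcal C(K)$, $\operatorname{dist}(v(t),V)\to0$, which gives b). Once this distance stays below $\rho_L$, every newly entered level $k$ with $3\le k\le L$ lasts a full time unit. This gives c), and Lemma 4 completes the proof. $\square$

### D. Proof of Theorem 4

i) Suppose an offline solution has $\limsup|\eta|\le M$ and $\limsup|e|\le\delta$. Taking limits of translates gives, along each $z\in K$, a $\delta$-solution on $\mathbb R$ bounded by $M$. Since $K$ is predictable, every tree has a single branch. Lemma 1 gives $\delta^*\le\delta$. The opposite inequality follows from Theorem 1.

ii) By the same limit argument, each $z\in K$ has a $0$-solution bounded by $M$.

At each integer $t\ge2$, choose an integer $\tau\in[1,t/2]$ that minimizes $\|v(\tau)-v(t)\|+1/\tau$. The minimum tends to zero, because every tail of the sequence $v(1),v(2),\dots$ is totally bounded. Put $\hat z_t=\sigma_\tau\zeta$. At time $t$, this forecast is known on $[0,t/2]$. Every limit point of $(\hat z_t,\sigma_t\zeta)$ is a pair of members of $K$ with the same past. By predictability, the distance between $\hat z_t$ and $\sigma_t\zeta$ in $\mathcal Z$ tends to zero.

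Let $\varphi(\cdot,z,x)$ be the $0$-solution along $z$ starting at $x$. Define the level of $x$ at time $t$ as the largest integer $k$ with $3\le k\le t/2$ and
$$|\varphi(s,\hat z_t,x)|\le M+1/k\qquad(0\le s\le k),$$
or as $2$ if there is none. At each integer time $s$, start a $0$-solution $x_s$ from a point of $\mathcal B(M+1)$ of maximal level. Let $\ell_s(t)$ be the level of $x_s(t)$.

Condition a) of Lemma 4 holds with $M+1$. Condition b) follows from continuous dependence, because $\hat z_t$ approaches $K$. For c), fix $k\ge3$. As $t\to\infty$,
$$\varphi\big(s,\hat z_{t+1},\varphi(1,\sigma_t\zeta,x)\big)-\varphi(s+1,\hat z_t,x)\to0$$
uniformly for $0\le s\le k$ and $|x|\le M+1$. Eventually its norm is below $1/k-1/(k+1)$. From then on, a level of at least $k+1$ at time $t$ implies a level of at least $k$ at time $t+1$. Applying this to each $k\le L$ gives c). Lemma 4 with $\delta=0$ yields the generator, and its construction uses no knowledge of $K$. $\square$
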